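# Counting Cells: A Short Proof of the Error Bound for the Riemannian Entropic Map

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian entropic map estimates an optimal transport map on a manifold from two point clouds. Haviv et al. bounded its risk using a modified duality principle and chaining over Hölder classes. We prove their theorem with one partition of the domain into cells of diameter $\varepsilon$, the regularization parameter. On each cell the Sinkhorn weights vary by a bounded factor, so the error at new points is controlled by the error at the samples. The error at the samples is controlled by matching them cell by cell. The only probabilistic input is the variance of a binomial count. The proof needs no density bounds and removes a factor $\log n$. A small variation improves the rate from $n^{-1/(d+2)}$ to $n^{-1/(d+1)}$, up to logarithms, in dimension $d\ge2$.

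## 1 Introduction

Generative models for distributions on curved spaces must compute many transport maps between point clouds. For this purpose Haviv et al. [1] introduced the Riemannian entropic map, which averages target points in a tangent space using weights from Sinkhorn's algorithm. Their main quantitative theorem [1, Section 3.2 and Appendix A.7] bounds the mean squared distance between this estimator and the Monge map.

The difficulty is that the weights are fitted at the source samples, while the risk is integrated against the source distribution. The proof in [1] passes through an auxiliary estimator in which only the target is sampled. It combines bounds on high derivatives of entropic potentials, covering numbers of Hölder balls, Dudley's integral, a modified duality inequality and Hoeffding's lemma.

In this work, we avoid all of these by following one nonnegative function, the Kantorovich duality gap averaged with the Sinkhorn weights. Two short deterministic lemmas bound its integral in terms of the numbers of samples in the cells of a partition.

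**Contributions.** **(i)** We give an elementary, self-contained proof of the statistical theorem of [1] at full strength. **(ii)** We show that the density assumption and the factor $\log n$ can be dropped. **(iii)** We obtain a faster rate from the same two lemmas. The flow-matching results of [1] are independent of this theorem and are not revisited.

## 2 Background and Related Work

### 2.1 Optimal Transport on Riemannian Manifolds

Let $(\mathcal M,g)$ be a complete connected Riemannian manifold of dimension $d$, with distance $d_g$ and cost $c=\frac12d_g^2$. Let $\mu,\nu$ be probability measures on a compact set $\Omega\subset\mathcal M$. Write $T_0$ for the Monge map, so that $(T_0)_\#\mu=\nu$, and $(\varphi_0,\varphi_0^c)$ for Kantorovich potentials. The duality gap is

$$
D_x(y):=c(x,y)-\varphi_0(x)-\varphi_0^c(y).
$$

### 2.2 Statistical Estimation

Let $\mu_n$ and $\nu_n$ be the empirical measures of iid samples $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$. For $\varepsilon>0$, the entropic plan $\widehat\pi$ minimizes

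$$
\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu_n\otimes\nu_n)
\tag{1}
$$

over all couplings $\pi$ of $\mu_n$ and $\nu_n$. The minimizer is unique, and its density with respect to $\mu_n\otimes\nu_n$ has the form $e^{(\widehat f(x)+\widehat g(y)-c(x,y))/\varepsilon}$ [2, Proposition 4.3]. Since its first marginal is $\mu_n$, this gives

$$
\widehat\pi=\frac1n\sum_{i,j}w_j(X_i)\,\delta_{(X_i,Y_j)},
\qquad
w_j(x):=\frac{e^{(\widehat g(Y_j)-c(x,Y_j))/\varepsilon}}{\sum_{l}e^{(\widehat g(Y_l)-c(x,Y_l))/\varepsilon}}.
\tag{2}
$$

The weights $w_j(x)$ are defined for every $x\in\Omega$. We use nothing about $\widehat\pi$ beyond (1) and (2).

### 2.3 Related Work

**Entropic estimation of Monge maps.** Pooladian and Niles-Weed [3] gave the first finite-sample analysis of the Euclidean estimator, and the proof in [1] adapts their two-sample argument. The work closest to ours is that of Kato and Wang [4]. In $\mathbb R^d$, for a doubling source measure and a smooth, strongly convex potential, they bound the squared error by a constant times $W_2^2(\mu_n,\mu)+W_2^2(\nu_n,\nu)+\varepsilon$. This gives a sharper rate than ours, but their theorem does not cover manifolds. They too bound the error at the samples first and then pass from $\mu_n$ to $\mu$. Their first step uses a recursive argument with block approximations, and their second uses a geometric comparison of tail probabilities. Here each step is a direct estimate on one partition.

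**Block approximation.** Comparing the entropic plan with a plan that is a product on each cell is due to Carlier, Duval, Peyré and Schmitzer [5]; see also [6, 7]. Carlier, Pegon and Tamanini [8] combine it with quadratic growth of the duality gap to bound the error of the map. Both devices appear in [1], where the blocks are built for the population measures. We build them for the empirical measures.

**From samples to new points.** It is known that entropic densities are log-Lipschitz at scale $\varepsilon$. This underlies Stromme's covering-number bounds [9] and is also used in [10]. Nietert and Goldfeld [11] pass to new points using the $O(1/\varepsilon)$ Lipschitz constant of the kernel in total variation, and they use cell counts to analyze a different, rounded estimator. Manole et al. [12] transfer the error of a nearest-neighbor estimator through the masses of Voronoi cells. Our simplification comes from applying the log-Lipschitz bound *multiplicatively* to a nonnegative error, which costs a constant factor instead of $1/\varepsilon$.

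## 3 The Riemannian Entropic Map

**Definition 3.1** (Haviv et al. [1]). The out-of-sample Riemannian entropic map is

$$
\widehat T(x):=\exp_x\Big(\sum_{j=1}^n w_j(x)\log_xY_j\Big),\qquad x\in\Omega.
$$

The hypotheses of [1] are restated as Assumptions A.1–A.3 in the appendix. Throughout, $C$ denotes a constant depending only on the geometry of $\Omega$ and on the constants $C_{\exp},\lambda,\Lambda$ in those assumptions.

**Theorem 3.2** (Statistical performance). *Under Assumptions A.1 and A.3, for all $n\ge1$ and $0<\varepsilon\le1$,*

$$
\mathbb E\int_\Omega d_g^2\big(\widehat T(x),T_0(x)\big)\,d\mu(x)
\le C\left[\varepsilon\log\frac e\varepsilon+\frac{\varepsilon^{-d/2}}{\sqrt n}\right].
$$

The theorem of [1] has $\varepsilon^{-s_d}\log(n+1)/\sqrt n$ as its second term, where $s_d=\max\{1,d/2\}$ and $n\ge2$. Since $\varepsilon^{-d/2}\le\varepsilon^{-s_d}$ and $\log(n+1)\ge1$, Theorem 3.2 implies it, with $\varepsilon_0=1$. The proof is in Appendices A.1–A.3.

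The sampling term can also be squared, as we show in Appendix A.4.

**Proposition 3.3** (A faster rate). *Under the same hypotheses,*

$$
\mathbb E\int_\Omega d_g^2\big(\widehat T(x),T_0(x)\big)\,d\mu(x)
\le C\left[\varepsilon\log\frac e\varepsilon+\frac{\varepsilon^{-2s_d}}{n}\right].
$$

*For $d\ge2$ and $n\ge2$, the choice $\varepsilon=n^{-1/(d+1)}$ gives risk at most $Cn^{-1/(d+1)}\log n$.*

## 4 Discussion

The exponential and logarithm maps enter only once, when the error of $\widehat T$ is bounded by the averaged duality gap. The rest of the argument is metric. In particular, both bounds also hold for the randomized map that sends $x$ to $Y_j$ with probability $w_j(x)$, a sampled map of the kind used in the mesh and single-cell experiments of [1]. The proof does not use the density bounds, the differentiability of $T_0$, or independence between the two samples. We do not claim that our rate is optimal, and the Euclidean result of [4] suggests that it is not.

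## Appendix A. Statistical performance of the estimator

### A.1 Regularity assumptions

**Assumption A.1** (Geometry). The set $\Omega$ is compact and strongly geodesically convex. For each $x\in\Omega$, the map $\log_x$ is single-valued and smooth on $\Omega$; that is, $\Omega$ avoids the cut locus of $x$. The map $\exp_x$ is $C_{\exp}$-Lipschitz on a ball of $T_x\mathcal M$ containing $\log_x\Omega$.

**Assumption A.2** (Densities; assumed in [1], not used here). Both $\mu$ and $\nu$ have densities on $\Omega$ that are bounded above and bounded away from zero.

**Assumption A.3** (Quadratic detachment). The Monge map $T_0:\Omega\to\Omega$ is unique and is a diffeomorphism. For some $0<\lambda\le\Lambda<\infty$ and all $x,y\in\Omega$,

$$
\frac\lambda2\,d_g^2(y,T_0(x))\le D_x(y)\le\frac\Lambda2\,d_g^2(y,T_0(x)).
\tag{3}
$$

Set $R:=\operatorname{diam}\Omega$ and $\bar D:=\Lambda R^2/2$, so that $0\le D_x(y)\le\bar D$. We record three elementary consequences.

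**(a)** *For $x,y,z\in\Omega$, we have $\|\log_xy-\log_xz\|_g\le C_{\log}\,d_g(y,z)$.* The map $(x,y)\mapsto\log_xy$ is smooth off the cut locus, so its derivative in $y$ is bounded on the compact set $\Omega\times\Omega$. Integrate along the minimizing geodesic from $y$ to $z$, which lies in $\Omega$.

**(b)** *For $0<\delta\le1$, there is a partition of $\Omega$ into at most $C\delta^{-d}$ nonempty Borel cells of diameter at most $\delta$.* Cover $\Omega$ by finitely many Lipschitz images of the cube $[0,1]^d$, subdivide each cube by a grid, and remove overlaps.

**(c)** *As functions of $x\in\Omega$, the cost $c(x,y)$ is $R$-Lipschitz and the gap $D_x(y)$ is $2R$-Lipschitz.* The first claim follows from the triangle inequality. By (3), $\varphi_0(x)=\min_{y\in\Omega}\{c(x,y)-\varphi_0^c(y)\}$. Hence $\varphi_0$ is also $R$-Lipschitz, which gives the second claim.

### A.2 Deterministic ingredients

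The function we follow is the averaged gap

$$
h(x):=\sum_{j=1}^n w_j(x)\,D_x(Y_j)\in[0,\bar D].
$$

It controls the error of the map. Indeed, Assumption A.1, Jensen's inequality, (a) and (3) give

$$
d_g^2\big(\widehat T(x),T_0(x)\big)
\le C_{\exp}^2\sum_jw_j(x)\,\|\log_xY_j-\log_xT_0(x)\|_g^2
\le\frac{2C_{\exp}^2C_{\log}^2}{\lambda}\,h(x).
\tag{4}
$$

Given a partition $B_1,\dots,B_N$ of $\Omega$ and probability measures $\alpha,\beta$, write

$$
\Delta(\alpha,\beta):=\sum_k\big(\alpha(B_k)-\beta(B_k)\big)_+=\frac12\sum_k|\alpha(B_k)-\beta(B_k)|.
$$

The first lemma passes from the samples to new points.

**Lemma A.4** (Error at new points). *If the cells have diameter at most $\varepsilon$ and $h_k:=\sup_{B_k}h$, then*

$$
\sum_k\mu_n(B_k)\,h_k\le e^{2R}\Big(\int h\,d\mu_n+2R\varepsilon\Big).
\tag{5}
$$

*Consequently,*

$$
\int h\,d\mu\le e^{2R}\Big(\int h\,d\mu_n+2R\varepsilon\Big)+\bar D\,\Delta(\mu,\mu_n).
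\tag{6}
$$

*Proof.* Let $x,x'\in B_k$. By (c), each exponent in (2) changes by at most $R$ when $x$ is replaced by $x'$. Therefore

$$
w_j(x)\le e^{2R}w_j(x'),\qquad 0\le D_x(Y_j)\le D_{x'}(Y_j)+2R\varepsilon.
$$

Multiplying, summing over $j$ and taking the supremum over $x$ gives $h_k\le e^{2R}(h(x')+2R\varepsilon)$ for every $x'\in B_k$. Integrating in $x'$ against $\mu_n$ and summing over $k$ proves (5). Then (6) follows from

$$
\int h\,d\mu\le\sum_k\mu(B_k)h_k\le\sum_k\mu_n(B_k)h_k+\bar D\,\Delta(\mu,\mu_n).\qquad\square
$$

The second lemma bounds the error at the samples. Let $\nu_n':=(T_0)_\#\mu_n$ be the empirical measure of the points $T_0(X_i)$.

**Lemma A.5** (Error at the samples). *If the $N$ cells have diameter at most $\delta$, then*

$$
\int h\,d\mu_n\le\frac\Lambda2\delta^2+\bar D\,\Delta(\nu_n',\nu_n)+\varepsilon\log N.
$$

*Proof.* Let $n_k:=n\nu_n(B_k)$. We give each index $i$ a label $k(i)$, using the label $k$ exactly $n_k$ times. First give the label $k$ to as many indices with $T_0(X_i)\in B_k$ as this quota allows. This leaves $n\Delta(\nu_n',\nu_n)$ indices, which receive the remaining labels arbitrarily. Define

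$$
\pi:=\frac1n\sum_{i=1}^n\delta_{X_i}\otimes\nu_n(\,\cdot\mid B_{k(i)}).
$$

Its marginals are $\mu_n$ and $\sum_k\frac{n_k}n\nu_n(\cdot\mid B_k)=\nu_n$, where sums run over cells with $n_k>0$.

If $T_0(X_i)\in B_{k(i)}$, then $D_{X_i}\le\Lambda\delta^2/2$ on that cell, by (3). For the other indices we use $D_{X_i}\le\bar D$. Together with the joint convexity of relative entropy, this gives

$$
\int D\,d\pi\le\frac\Lambda2\delta^2+\bar D\,\Delta(\nu_n',\nu_n),
\qquad
\mathrm{KL}(\pi\,\|\,\mu_n\otimes\nu_n)\le\sum_k\frac{n_k}n\log\frac n{n_k}\le\log N.
$$

The difference $c-D=\varphi_0(x)+\varphi_0^c(y)$ has the same integral under every coupling of $\mu_n$ and $\nu_n$. So $\widehat\pi$ still minimizes (1) when $c$ is replaced by $D$. By (2) and the nonnegativity of relative entropy,

$$
\int h\,d\mu_n=\int D\,d\widehat\pi\le\int D\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu_n\otimes\nu_n).\qquad\square
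$$

### A.3 Proof of Theorem 3.2

By (b), fix a partition into $N\le C\varepsilon^{-d}$ cells of diameter at most $\varepsilon$. If $\rho_n$ is the empirical measure of $n$ iid draws from $\rho$, then $\rho_n(B_k)$ has mean $\rho(B_k)$ and variance at most $\rho(B_k)/n$. By Cauchy–Schwarz,

$$
\mathbb E\,\Delta(\rho,\rho_n)\le\frac12\sum_k\sqrt{\frac{\rho(B_k)}n}\le\frac12\sqrt{\frac Nn}.
\tag{7}
$$

This applies to $\mu_n$. It also applies to $\nu_n$ and $\nu_n'$, which are both empirical measures of $\nu$, so $\mathbb E\Delta(\nu_n',\nu_n)\le\sqrt{N/n}$ by the triangle inequality. Inserting Lemma A.5 with $\delta=\varepsilon$ into (6) and taking expectations,

$$
\mathbb E\int h\,d\mu
\le C\left[\varepsilon+\varepsilon\log N+\sqrt{\frac Nn}\right]
\le C\left[\varepsilon\log\frac e\varepsilon+\frac{\varepsilon^{-d/2}}{\sqrt n}\right].
$$

The theorem now follows from (4). $\square$

### A.4 Proof of Proposition 3.3

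Keep the partition at scale $\varepsilon$, and put $p_k=\mu(B_k)$ and $\widehat p_k=\mu_n(B_k)$. For $p_k>0$,

$$
p_k\le2\widehat p_k+\frac{(p_k-\widehat p_k)^2}{p_k},
\qquad
\mathbb E\,\frac{(p_k-\widehat p_k)^2}{p_k}\le\frac1n.
$$

Multiplying the first inequality by $h_k\le\bar D$, summing over $k$ and using (5), we get

$$
\mathbb E\int h\,d\mu\le2e^{2R}\Big(\mathbb E\int h\,d\mu_n+2R\varepsilon\Big)+\frac{C\varepsilon^{-d}}n.
$$

Next apply Lemma A.5 and (7) to a second partition, with $\delta=\sqrt\varepsilon$ and at most $C\varepsilon^{-d/2}$ cells:

$$
\mathbb E\int h\,d\mu_n\le C\left[\varepsilon\log\frac e\varepsilon+\frac{\varepsilon^{-d/4}}{\sqrt n}\right].
$$

Finally, $\varepsilon^{-d/4}n^{-1/2}\le\varepsilon+\varepsilon^{-1-d/2}/n$ by the arithmetic–geometric mean inequality, and $\max\{d,1+d/2\}\le2s_d$. Combining these bounds with (4) proves the proposition. $\square$
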